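# On the Oracle Complexity of Eight Problems Related to Bounded Integer Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** Schulz proved that 15 problems attached to a set of 0/1-points are polynomial-time equivalent. We study this equivalence when $p$ of the variables are general integers whose bounds are encoded in binary. We assume that one feasible point is known and that the linear constraints can be separated; the 0/1-variables may be subject to further, unknown restrictions. Eight of the problems, including optimization and plain augmentation, then reduce to one another with polynomially many oracle calls. The reductions run in polynomial time if shortest lattice vectors can be approximated within a polynomial factor. Without that hypothesis, a variant runs in time $2^{O(p^{1/3}\log^{2/3}p)}$ times a polynomial. Each of the other seven problems is separated from optimization by an exponential lower bound for deterministic oracle algorithms.

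## 1 Introduction

If one can improve any non-optimal solution of a 0/1-program, for any linear objective, then one can find an optimal solution in polynomial time [7, 19]. This is the central link in a theorem of Schulz [17, Theorem 1], according to which 15 problems over a set $X\subseteq\{0,1\}^n$ are polynomial-time equivalent.

The link is much weaker for variables that range from $0$ to $U$. Bit scaling still works, but its number of augmentations is polynomial in $U$ and not in $\log U$ [14, Lemma 3.2]. Schulz and Weismantel [18] obtained a polynomial bound from a stronger oracle, *directed* augmentation, which prices increases and decreases of a variable separately. This raises a question: how much of the equivalence survives if the oracles are left as they are?

We consider bounded integer programs with any number of 0/1-variables and with $p$ further variables. One feasible point is known, and the linear constraints are given explicitly or by an oracle. We prove that eight of the 15 problems, plain augmentation among them, are equivalent under reductions that make polynomially many oracle calls. None of the other seven has this property, at least for deterministic reductions.

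Only one step of these reductions is not known to take polynomial time, and it does not involve the feasible set. It is the approximation of a shortest lattice vector within a polynomial factor. We also show that the augmentation oracle can take over much of this step. The result is an unconditional running time of $2^{O(p^{1/3}\log^{2/3}p)}$ times a polynomial, regardless of the number of 0/1-variables. For comparison, the best known bound without such an oracle is $2^{O(n)}$ times a polynomial, where $n$ counts all integer variables [12]. We do not obtain unconditional polynomial time for all $p$.

The reduction from optimization to augmentation makes two passes. The first pass repeatedly adds multiples of constraint slacks to the objective. This confines the good solutions to ever smaller regions, until the problem becomes easy. The second pass removes the added terms in reverse order while maintaining an exactly optimal solution. The terms are chosen so that every move in the second pass is long, and therefore few moves occur.

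Section 2 describes the model and the tools that we quote. Section 3.1 lists the problems and states the main theorem, Section 3.2 proves it, and Section 3.3 discusses the origins of the ideas. Section 4 gives two consequences, and Section 5 treats the remaining seven problems.

## 2 Preliminaries

Let $u\in\mathbb Z^n$ be a known vector of positive upper bounds. Put $I:=\{i:u_i=1\}$ and $p:=n-|I|$. Let $\mathcal A$ be a finite system of inequalities $ax\le\beta$ with integer data, which includes the bounds $0\le x\le u$, and let $P$ be the polytope it defines. Our feasible sets have the form
$$X=\{x\in P\cap\mathbb Z^n : x_I\in F\},$$
where $F\subseteq\{0,1\}^I$ is arbitrary and unknown to the algorithm. As in [17], every $c\in\mathbb Z^n$ is an admissible objective, and objectives are minimized.

**Assumption 1.** *A point $x^0\in X$ is given.*

**Assumption 2.** *An integer $H\ge2$ is given that bounds the absolute values of all numbers in $\mathcal A$. A constraint oracle is available that, for $y\in\mathbb Q^n$, either confirms $y\in P$ or returns an inequality of $\mathcal A$ violated by $y$.*

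Assumption 2 holds for every explicitly given bounded integer program. It concerns only the relaxation $P$, which may be much larger than $\operatorname{conv}X$. For $p=0$ it is no restriction, since $\mathcal A$ may consist of the bounds alone. The model therefore contains that of [17].

We write $L$ for the sum of $n$, $\log H$, and the encoding length of the input of the problem to be solved. Logarithms are binary. An oracle call costs the time needed to write the query and read the answer. If an input violates the promise of a problem, for instance by supplying an infeasible point, the oracle may answer arbitrarily. Rational objectives are scaled to integers before they are passed to an oracle. For a subspace $S$, we put $S^\perp:=\{w: wz=0\text{ for all }z\in S\}$.

We use two groups of published results.

**Fact A** ([8, Theorem 6.4.9 and the proof of Lemma 6.5.15]). *Consider a linear program with a bounded, possibly empty, feasible region. Suppose that its inequalities have known maximal encoding length and are given by an oracle that returns a violated one, if any. In oracle-polynomial time, one can find either an optimal solution together with a basic optimal dual solution, or a minimal infeasible subsystem.*

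Indeed, the inequalities returned during a run of the ellipsoid method form a subsystem of polynomial size with the same optimal value, which is $+\infty$ in the infeasible case.

The problem $\gamma$-SVP asks for a nonzero vector of a given rational lattice that is at most $\gamma$ times as long as a shortest one.

**Fact B.** *For lattices of rank $r$, there are deterministic algorithms for $\gamma$-SVP with the following guarantees, up to factors polynomial in the input length:*

1. *$\gamma=2^r$ in polynomial time (the LLL algorithm [10]);*
2. *$\gamma=1$ in time $2^{O(r)}$ [13];*
3. *$\gamma=(2\ell)^{2r/\ell}$ in time $2^{O(\ell)}$, for every integer $\ell\ge2$ (slide reduction [1, 5], using [13] on the blocks).*

Our lattices arise as follows. A rational matrix $M$ with $n$ linearly independent columns defines a norm $\|z\|:=\|Mz\|_2$. For rational subspaces $S\subsetneq V$, the distance $\operatorname{dist}(z,S)$ in this norm is a Euclidean norm on $V/S$. The image of $\mathbb Z^n\cap V$ in $V/S$ is a lattice $\Lambda(V/S)$ of rank $\dim V-\dim S$. It is isometric to the projection of $M(\mathbb Z^n\cap V)$ orthogonally to $MS$, and a basis is computable in polynomial time by means of the Hermite normal form. We regard the output of an SVP algorithm on $\Lambda(V/S)$ as an integer vector in $V\setminus S$.

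## 3 A Bounded Integer Program is Eight Problems

### 3.1 List of Problems

In the following list, $c\in\mathbb Z^n$ is part of the input wherever it appears.

**Augmentation Problem (AUG).** For $x\in X$, return some $y\in X$ with $cy<cx$, or report that there is none.

**Component Determination Problem (CD).** For an index $i$ and $t\in\mathbb Z$, decide whether some optimal solution for $c$ has $x_i\ge t$.

**Decision Problem (DEC).** For $t\in\mathbb Z$, decide whether $cx\le t$ for some $x\in X$.

**Evaluation Problem (EVA).** Return $\min\{cx:x\in X\}$.

**Optimization Problem (OPT).** Return an optimal solution for $c$.

**Separation Problem (SEP).** For $y\in\mathbb Q^n$, confirm $y\in\operatorname{conv}X$ or return a hyperplane that strictly separates $y$ from $X$.

**Unit Increment Problem (INC).** For an index $i$ and an optimal solution for $c$, return optimal solutions for $c+e_i$ and $c-e_i$.

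**Violation Problem (VIOL).** For $t\in\mathbb Z$, return some $y\in\operatorname{conv}X$ with $cy<t$, or report that there is none.

**Theorem 1.** *Let $X$ satisfy Assumptions 1 and 2, and let an oracle for one of these eight problems be given. For each of the other seven, and for each of the following bounds, there is a deterministic algorithm that solves the problem within that bound:*

*(a) $L^{O(1)}$ oracle calls, including those to the constraint oracle, and time $2^{O(p)}L^{O(1)}$;*

*(b) time $2^{O(p^{1/3}\log^{2/3}(p+2))}L^{O(1)}$;*

*(c) time $L^{O(1)}$, provided that an oracle for $r^C$-SVP on lattices of rank $r$ is available, for some constant $C$.*

### 3.2 Proof of Theorem 1

We first record the reductions that are already known or immediate.

**Lemma 2.** *The seven problems other than AUG are equivalent in oracle-polynomial time, and AUG reduces to them.*

*Proof.* An oracle for OPT solves AUG, INC, and VIOL. An oracle for VIOL solves DEC, and DEC solves EVA by bisection.

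Put $U:=H+1$. The optimal solutions for $Uc-e_i$ are those optimal solutions for $c$ that have the largest $i$-th coordinate. Two evaluations therefore determine this coordinate and solve CD. With a CD oracle, we find this coordinate for $i=1$ by bisection, replace $c$ by $Uc-e_1$, and continue with $i=2,\dots,n$. This solves OPT.

The point $x^0$ is optimal for the zero objective, and $c$ arises from zero by polynomially many doublings and unit changes. Hence INC solves OPT. Finally, OPT and SEP are equivalent by [8, Theorem 6.4.9]. □

It remains to reduce OPT to AUG. All three parts of Theorem 1 will follow from one trade-off.

**Proposition 3.** *Let $B$ and $\gamma$ be positive integers. Suppose that $X$ satisfies Assumptions 1 and 2, and that oracles are given for AUG and for $\gamma$-SVP on lattices of rank at most $B$. Then OPT can be solved in time $(p+2)^{O(p/B)}(\gamma L)^{O(1)}$.*

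Note that the exponent of $\gamma$ does not grow with $p/B$. Throughout the proof, we use the constants
$$N:=4n\lceil\log(4nH)\rceil,\qquad \varepsilon:=\frac1{32n^2(N+1)}.$$

A *frame* is a triple $(c,M,x)$ consisting of an objective $c\in\mathbb Q^n$, a matrix $M$ that defines a norm as in Section 2, and a point $x\in X$. The frame is *$\rho$-sharp* if
$$\|y-y'\|\le c(y-x)+c(y'-x)+\rho\qquad\text{for all }y,y'\in X. \tag{1}$$
In a sharp frame, $x$ is nearly optimal and all good solutions are close together.

Let $\hat c\neq0$ be the objective that we wish to minimize. The *initial frame* is
$$\Big(\frac{\hat c}{8nH\|\hat c\|_\infty},\ \operatorname{diag}\Big(\frac1{4nu_i}\Big),\ x^0\Big).$$
It is $\frac12$-sharp, because $\|y-y'\|\le\frac14$ and $|c(y-x^0)|\le\frac18$ for all $y,y'\in X$. Every later matrix arises from the initial one by appending rows. Thus, in all our frames,
$$z\in\mathbb Z^n,\ \|z\|\le\varepsilon\quad\Longrightarrow\quad z_I=0\ \text{ and }\ \|z\|_\infty\le H. \tag{2}$$

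The next lemma provides one step of the first pass. It does not use the augmentation oracle.

**Lemma 4.** *Let $(c,M,x)$ be $\rho$-sharp. Let $z^1,\dots,z^k\in\mathbb Z^n$ be linearly independent vectors of norm at most $\varepsilon$, let $S$ be their span, and suppose that $c\notin S^\perp$. With the constraint oracle, one can compute in polynomial time a frame $(c',M',x')$ such that:*

*(a) $c'\in\lambda c+S^\perp$ for some $\lambda\ge1$;*

*(b) $M'$ is $M$ with one more row $g$, where $\|g\|_2\le\varepsilon\sqrt n\,H$, and $\det(M'^{\top}M')\ge2\det(M^{\top}M)$;*

*(c) the new frame is $(\rho+16n^2\varepsilon)$-sharp;*

*(d) every optimal solution $y$ for $c'$ satisfies $c(y-x)\le1$.*

*Proof.* For an inequality $ay\le\beta$ of $\mathcal A$, let $\omega(a):=\max_i|az^i|$, which is an integer. Consider the following linear program in the variables $t_1,\dots,t_k$:
$$\min\Big\{cy:\ y=x+\sum_i t_iz^i,\quad ay\le\beta-k\,\omega(a)\ \text{ for all }(a,\beta)\in\mathcal A\Big\}. \tag{3}$$
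Constraints with $\omega(a)=0$ hold automatically, and we drop them. A point $y\in x+S$ is feasible if and only if the $2k$ points $y\pm kz^i$ lie in $P$. An inequality violated by one of these points gives a constraint of (3) violated by $y$. Hence Fact A applies.

We will find a point $x'\in X$ and multipliers $\alpha_a\ge0$, not all zero and supported on at most $k+1$ constraints, such that the function $s(y):=\sum_a\alpha_a(\beta_a-ay)$ satisfies
$$cx'\le cx\qquad\text{and}\qquad s(x')\le2k\sum_a\alpha_a\omega(a). \tag{4}$$

*Case 1: The program (3) is infeasible.* Let $\alpha$ be the Farkas multipliers of a minimal infeasible subsystem. Then $\sum_a\alpha_aa\in S^\perp$ and $s(x)<k\sum_a\alpha_a\omega(a)$. Put $x':=x$.

*Case 2: The program (3) has an optimal solution $\bar y=x+\sum_it_iz^i$.* Let $\alpha$ be a basic optimal dual solution. Then $-\sum_a\alpha_aa\in c+S^\perp$, so $\alpha\ne0$. Moreover, $\beta_a-a\bar y=k\omega(a)$ whenever $\alpha_a>0$.

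The point $\bar x:=x+\sum_i\lfloor t_i\rfloor z^i$ satisfies $|a(\bar x-\bar y)|\le k\omega(a)$ for every inequality of $\mathcal A$. Therefore $\bar x\in P$ and $s(\bar x)\le2k\sum_a\alpha_a\omega(a)$. By (2), $\bar x_I=x_I$, so $\bar x\in X$. Let $x'$ be the better of $x$ and $\bar x$ with respect to $c$. On $x+S$, the functions $s(y)$ and $cy$ differ by a constant. Hence $s(x')\le s(\bar x)$, and (4) follows.

In both cases, we multiply $\alpha$ by an integer power of two so that $\max_a\alpha_a\omega(a)\in[\varepsilon,2\varepsilon)$. Let $a^*$ attain the maximum. Then $s\ge0$ on $X$, and (4) gives
$$s(x')\le4k(k+1)\varepsilon\le8n^2\varepsilon.$$
Define
$$c':=c-\sum_a\alpha_aa,\qquad g:=\frac{\varepsilon}{\omega(a^*)}\,a^*.$$
Part (a) holds by construction.

For (b), some $z^i$ satisfies $|gz^i|=\varepsilon\ge\|z^i\|$. Appending $g$ multiplies the determinant by
$$1+g(M^\top M)^{-1}g^\top=1+\max_{z\ne0}\frac{(gz)^2}{\|z\|^2}\ge2.$$
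The bound on $\|g\|_2$ follows from $\omega(a^*)\ge1$.

For (c), let $y,y'\in X$. Since all slacks are nonnegative,
$$|g(y-y')|\le\alpha_{a^*}|a^*(y-y')|\le s(y)+s(y').$$
Inequality (1) remains valid with $x'$ in place of $x$, because $cx'\le cx$. We add the two inequalities and use $s(y)=s(x')+(c'-c)(y-x')$ to obtain
$$\|M'(y-y')\|_2\le c'(y-x')+c'(y'-x')+\rho+2s(x').$$

For (d), an optimal solution $y$ for $c'$ satisfies
$$c(y-x)\le c(y-x')=c'(y-x')-s(y)+s(x')\le s(x')\le1.\qquad\square$$

We call the new frame a *refinement* of the old one. A frame is *reachable* if it arises from the initial frame by a sequence of refinements.

**Lemma 5.** *Every sequence of refinements that starts at the initial frame has at most $N$ steps. Every reachable frame is $1$-sharp and has encoding length $L^{O(1)}$.*

*Proof.* Initially, $\det(M^\top M)\ge(4nH)^{-2n}$. After $N+1$ refinements, all eigenvalues of $M^\top M$ would be at most $1+(N+1)\varepsilon^2nH^2\le2H^2$. The determinant would then have grown by a factor of at most $(32n^2H^4)^n\le2^N$, contradicting Lemma 4(b). Sharpness follows from $\frac12+16n^2\varepsilon N\le1$.

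The points and the appended rows have polynomial encoding length, so it remains to consider the objectives. The scaled multipliers are at most $2\varepsilon$. Hence $\|c'-c\|_\infty\le H$, and $\|c\|_\infty\le1+NH$ throughout.

By (2), the integers $az^i$ have absolute value at most $nH^2$. All subdeterminants of the matrix they form are thus at most $D:=(n^2H^2)^n$ in absolute value. In Case 1, we take the unscaled multipliers to be absolute values of such subdeterminants. In Case 2, they solve a nonsingular subsystem of the equations $\sum_a\alpha_a\,az^i=-cz^i$. If $q$ is a common denominator of $c$, they have a common denominator $q\Delta$ with $1\le\Delta\le D$.

In both cases, Cramer's rule bounds the unscaled multipliers by $2^{\operatorname{poly}(n,\log H)}$. The power of two used for scaling is therefore at least $2^{-\operatorname{poly}(n,\log H)}$. So each refinement adds only $\operatorname{poly}(n,\log H)$ bits to a common denominator of the objective. □

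We turn to the second pass. For an objective $c$ and a rational subspace $S$, define the convex cone
$$K(c,S):=\{\lambda c+w:\ \lambda>0,\ w\in S^\perp\}.$$
An augmentation oracle may return steps in $S$ that make very little progress. The next lemma shows how to avoid such steps, provided that the current point is optimal for some objective in this cone.

**Lemma 6.** *Let $d,d'\in K(c,S)$ be integer vectors, and let $y\in X$ be optimal for $d$ but not for $d'$. With an augmentation oracle, one can compute in polynomial time a point $v\in X$ and an integer vector $d''\in K(c,S)$ such that $v$ is optimal for $d''$ and*
$$d'v<d'y,\qquad v-y\notin S,\qquad \|d''\|_\infty\le2nH\|d\|_\infty\|d'\|_\infty.$$

*Proof.* Put $R:=nH\max\{\|d\|_\infty,\|d'\|_\infty\}$. For $v\in X$ with $d'v<d'y$, let
$$t(v):=\frac{d(v-y)}{d'(y-v)}.$$
This is a fraction in $[0,R]$ with denominator at most $R$. Let $t^*$ be its smallest value. For $t\ge0$, the point $y$ is optimal for $d+td'$ if and only if $t\le t^*$. Bisection on $[0,R+1]$ therefore finds $t$ with $t^*<t<t^*+R^{-2}$.

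Let $v$ be the oracle's answer for $y$ and $d+td'$. Since $dv\ge dy$, we have $d'v<d'y$ and $t(v)<t$. Distinct fractions with denominators at most $R$ differ by at least $R^{-2}$, so $t(v)=t^*$. Thus $v$ ties with $y$ for the objective $d+t^*d'$, and is optimal for it. We take the positive multiple
$$d'':=\big(d'(y-v)\big)\,d+\big(d(v-y)\big)\,d'$$
of this objective. It lies in $K(c,S)$ and obeys the stated bound.

On $S$, both $d$ and $d'$ act as positive multiples of $c$. As $d(v-y)\ge0>d'(v-y)$, the vector $v-y$ does not lie in $S$. □

We call the move from $y$ to $v$ a *pivot*. A concave perturbation of the objective ensures that every long pivot makes substantial progress.

**Lemma 7.** *Let $(c,M,x)$ be $1$-sharp, let $S$ be a rational subspace, and let $0<\kappa\le1$. Suppose that we are given $y\in X$ with $c(y-x)\le1$, and a rational vector $d\in K(c,S)$ for which $y$ is optimal. With an augmentation oracle, one can find either an optimal solution for $c$, or a vector $z\in\mathbb Z^n$ with $0<\operatorname{dist}(z,S)\le\kappa$. The time is polynomial in $1/\kappa$ and the input length.*

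*Proof.* Write $|z|:=\operatorname{dist}(z,S)$, and let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form with $\langle z,z\rangle=|z|^2$. It is rational and vanishes if one argument lies in $S$.

Put $h(y):=c(y-x)$ and $h^*:=\min_Xh$. By (1), we have $-\frac12\le h^*\le0$ and
$$|y-y'|\le h(y)+h(y')+1,\qquad |y-x|\le h(y)+1\qquad\text{for all }y,y'\in X. \tag{5}$$

The algorithm runs one phase for each $\mu=2^{-7},2^{-8},\dots$. It always holds a point $y$ and an integer vector in $K(c,S)$ for which $y$ is optimal. At the current point, it forms the objective
$$d_y:=c-2\mu\langle y-x,\cdot\rangle\ \in K(c,S).$$
If $y$ is optimal for $d_y$, the phase ends. Otherwise, it applies Lemma 6, with $d'$ an integer multiple of $d_y$, and obtains a point $v$. If $|v-y|\le\kappa$, it returns $z:=v-y$, which lies outside $S$. If not, it continues from $v$.

We show by induction that each phase starts at a point $\tilde y$ with
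$$h(\tilde y)\le\min\{1,\ h^*+192\mu\}. \tag{6}$$
This holds for the first phase, since $192\cdot2^{-7}=\frac32$.

Let $\Phi(y):=h(y)-\mu|y-x|^2$. A pivot after which the algorithm continues satisfies
$$\Phi(v)-\Phi(y)=d_y(v-y)-\mu|v-y|^2<-\mu\kappa^2. \tag{7}$$

We claim that $h\le2$ at all points of the phase. Suppose that $h(y)\le2$. From $d_y(v-y)<0$ and (5), we get
$$h(v)<h(y)+2\mu|y-x|\,|v-y|\le2+6\mu\,(h(v)+3).$$
Hence $h(v)<3$ and $|v-x|\le4$. Now (6) and (7) give $h(v)\le\Phi(\tilde y)+16\mu\le2$, which proves the claim.

Consequently, $\Phi$ stays between $h^*-9\mu$ and $h^*+192\mu$. By (7), the phase has at most $201/\kappa^2+1$ pivots.

Let $y$ be the last point of a completed phase, and let $y^*$ be optimal for $c$. Since $y$ is optimal for $d_y$,
$$h(y)-h^*\le2\mu|y-x|\,|y-y^*|\le18\mu.$$
This gives (6) for the next phase. It also shows that $y$ is optimal for $c$ once $18\mu<1/q$, where $q$ is a common denominator of $c$. We stop at that point.

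The number of phases and the encoding lengths of the vectors $d_y$ are polynomial in the input length. By Lemma 6, each pivot adds only polynomially many bits to the vector that certifies optimality. □

To apply Lemmata 4 and 7 to the same subspace $S$, we need $S$ to be spanned by short integer vectors, with all other integer vectors far from it. Lattice reduction is one way to find such a subspace. Lemma 7 offers a second way: whenever it fails to optimize, it produces a new short vector. The algorithm below combines the two.

A *$\tau$-flag* for a given norm is a sequence $z^1,\dots,z^k\in\mathbb Z^n$ with
$$0<\operatorname{dist}\big(z^i,\operatorname{span}\{z^1,\dots,z^{i-1}\}\big)\le\tau\qquad\text{for all }i.$$

**Observation 8.**

*(a) A $\tau$-flag for a refinement of a frame is a $\tau$-flag for that frame.*

*(b) If a $\tau$-flag is not contained in a subspace $S$, then its first vector $z$ outside $S$ satisfies $0<\operatorname{dist}(z,S)\le\tau$.*

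*(c) Concatenating two $\tau$-flags and deleting each vector that lies in the span of its predecessors gives a $\tau$-flag.*

*(d) By adding integer multiples of its predecessors to each $z^i$, one can achieve $\|z^i\|\le n\tau$ in polynomial time.*

Parts (a)–(c) follow from the definition. Part (d) is the usual size reduction, which makes all Gram–Schmidt coefficients at most $\frac12$ in absolute value. We apply it whenever a vector is appended to a flag. By (2), every $\tau$-flag with $\tau\le\varepsilon/n$ lies in the $p$-dimensional subspace $V_0:=\{z:z_I=0\}$.

The recursive procedure SOLVE$(f,V,\delta)$ receives a reachable frame $f$, a rational subspace $V\subseteq V_0$, and a positive number $\delta\le\varepsilon/n$. It builds frames $f_j=(c^j,M_j,x_j)$ and keeps a pool $W$ of integer vectors. We write $\operatorname{dist}_j$ for distances in the norm of $f_j$.

For the frame $f_j$, the procedure grows a $\delta$-flag $Z$, whose current span is denoted by $S$. It always applies the first applicable rule from the following list.

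- **R1.** If some $z\in W$ has $0<\operatorname{dist}_j(z,S)\le\delta$, append $z$ to $Z$.
- **R2.** If $S\ne V$ and the LLL algorithm on $\Lambda(V/S)$ returns $z$ with $\operatorname{dist}_j(z,S)\le\delta$, append $z$ to $Z$.
- **R3.** If $\dim V-\dim S>B$, call SOLVE$(f_j,S,\delta/2)$. If it returns a solution $y$, go to line 7. If it returns a flag that is not contained in $V$, return that flag. Otherwise, add the vectors of the returned flag to $W$.
- **R4.** If $1\le\dim V-\dim S\le B$ and the $\gamma$-SVP oracle on $\Lambda(V/S)$ returns $z$ with $\operatorname{dist}_j(z,S)\le\delta$, append $z$ to $Z$.

Let LIFT$(i,y,d)$ denote the algorithm of Lemma 7 for the frame $f_i$, the subspace $S_i$ defined in line 4, and $\kappa:=\delta/\gamma$.

> 1: $f_0:=f$; $W:=\emptyset$
>
> 2: **for** $j=0,1,2,\dots$ **do**
>
> 3: $\quad$ start with the empty flag $Z$, and apply R1–R4 until none applies
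>
> 4: $\quad$ $Z_j:=Z$; $S_j:=\operatorname{span}Z$
>
> 5: $\quad$ **if** $c^j\in S_j^\perp$ **then** $y:=$ LIFT$(j,x_j,0)$, and go to line 7
>
> 6: $\quad$ let $f_{j+1}$ be the refinement of $f_j$ given by Lemma 4 for the vectors of $Z_j$
>
> 7: **for** $i=j-1,j-2,\dots,0$ **do** $y:=$ LIFT$(i,y,c^{i+1})$
>
> 8: **return** $y$

If a call LIFT$(i,\cdot,\cdot)$ produces a vector $z$ instead of a solution, SOLVE stops and returns the flag $Z_i$ with $z$ appended.

**Lemma 9.** *SOLVE$(f,V,\delta)$ terminates. It returns either an optimal solution for the objective of $f$, or a $\delta$-flag for $f$ that is not contained in $V$.*

*Proof.* We use induction on $\dim V$. The pool and the flags $Z$ always lie in $V$. When R3 adds a flag to the pool, that flag is not contained in $S$, so R1 applies next by Observation 8(b). Thus line 3 ends after at most $2p+1$ rule applications. In line 6, the vectors of $Z_j$ have norm at most $n\delta\le\varepsilon$, so Lemma 4 applies. By Lemma 5, line 6 is executed at most $N$ times.

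Next, we check the hypotheses of Lemma 7. All frames are $1$-sharp by Lemma 5. In line 5, the cone $K(c^j,S_j)$ contains $0$, and $x_j$ is optimal for $0$. Line 7 is entered with an optimal solution for $c^j$. If $y$ is optimal for $c^{i+1}$, then Lemma 4(a) and (d) give $c^{i+1}\in K(c^i,S_i)$ and $c^i(y-x_i)\le1$. Hence a solution returned in line 8 is optimal for $c^0$.

Suppose that LIFT$(i,\cdot,\cdot)$ produces a vector $z$. When $S_i$ was fixed, neither R3 nor R4 applied. So every integer vector in $V\setminus S_i$ has distance greater than $\delta/\gamma$ from $S_i$, and consequently $z\notin V$. The returned sequence is a $\delta$-flag for $f_i$, and hence for $f$ by Observation 8(a). The same observation covers a flag returned in R3. □

The flags are rebuilt for every frame, so one might expect the number of recursive calls to grow with $N$. Rules R1 and R2 prevent this.

**Lemma 10.** *One execution of SOLVE makes $O(p^4)$ direct recursive calls.*

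*Proof.* Let $T_j(\tau)$ be the span of all $\tau$-flags for $f_j$ that lie in $V$. By Observation 8(c), it is spanned by a single $\tau$-flag. Every integer vector in $V\setminus T_j(\tau)$ has distance greater than $\tau$ from $T_j(\tau)$, since it would otherwise extend that flag. By Observation 8(a), $T_{j+1}(\tau)\subseteq T_j(\tau)$. Define
$$T_j^-:=T_j(2^{-p}\delta)\ \subseteq\ T_j^+:=T_j(\delta).$$

Whenever R3 is applied, R2 is not applicable. Then every nonzero vector of $\Lambda(V/S)$ is longer than $2^{-p}\delta$, and Observation 8(b) gives
$$T_j^-\subseteq S. \tag{8}$$

The indices $j$ split into at most $2p+1$ intervals on which the pair $(T_j^-,T_j^+)$ is constant. Fix such an interval, with pair $(T^-,T^+)$. A flag added to the pool during this interval lies in $T^+$ but not in the current $S$. By (8), there is no such flag if $T^-=T^+$.

Otherwise, let $r\le p$ be the rank of $\Lambda(T^+/T^-)$, and let $\Delta_j$ be its determinant in the norm of $f_j$. A $\delta$-flag spanning $T^+$ yields $r$ independent vectors of this lattice whose Gram–Schmidt lengths are at most $\delta$. Hence $\Delta_j\le\delta^r$. On the other hand, all nonzero vectors of this lattice are longer than $2^{-p}\delta$. Minkowski's theorem gives
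$$\Delta_j\ge\big(2^{-p}\delta/\sqrt r\big)^r\ge2^{-2p^2}\delta^r.$$
Since $\Delta_j$ is nondecreasing, the interval splits into at most $2p^2+2$ *epochs* on which $\lfloor\log\Delta_j\rfloor$ is constant.

Let $j\le j'$ belong to one epoch, and diagonalize the two norms on $T^+/T^-$ simultaneously. All stretch factors are at least $1$, and their product is $\Delta_{j'}/\Delta_j<2$. So the later norm is at most twice the earlier one on $T^+/T^-$.

Suppose that a flag $Z'$ is added to the pool at index $j$, and that R3 is applied again later, at index $j'$, with current subspace $S$. We claim that $Z'\subseteq S$. If not, let $z$ be the first vector of $Z'$ outside $S$, and let $E$ be the span of its predecessors. By (8), $E+T^-\subseteq S$. As $Z'$ is a $(\delta/2)$-flag for $f_j$ and lies in $T^+$,
$$0<\operatorname{dist}_{j'}(z,S)\le\operatorname{dist}_{j'}(z,E+T^-)\le2\operatorname{dist}_j(z,E+T^-)\le\delta.$$
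Then R1 would have been applicable, a contradiction.

Thus each flag added during an epoch enlarges the span of the flags added earlier in that epoch. This can happen at most $p$ times. At most one recursive call does not add a flag to the pool. The total is therefore at most $p(2p+1)(2p^2+2)+1$. □

*Proof of Proposition 3.* We call SOLVE with the initial frame, $V=V_0$, and $\delta=\varepsilon/n$. No $\delta$-flag leaves $V_0$, so the output is optimal for $\hat c$ by Lemma 9.

Each recursive call lowers the dimension of $V$ by more than $B$. The recursion depth is thus at most $p/B$, and by Lemma 10 there are $(p+2)^{O(p/B)}$ executions of SOLVE. In each of them, $1/\kappa\le2^{p/B}\gamma n/\varepsilon$.

All frames have polynomial encoding length by Lemma 5. All stored flag vectors have entries of absolute value at most $H$ by (2). Apart from its recursive calls, an execution therefore takes time polynomial in $L$ and $1/\kappa$. □

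*Proof of Theorem 1.* By Lemma 2, it suffices to solve OPT with an oracle for AUG.

For (a) and (c), take $B:=\max\{p,1\}$ in Proposition 3. Part (a) follows with $\gamma=1$ and the second algorithm of Fact B. Part (c) follows with $\gamma=\lceil B^C\rceil$.

For (b), we may assume $p\ge2$ by (a). Put
$$\ell:=\lceil p^{1/3}\log^{2/3}p\rceil,\qquad B:=\lceil p^{2/3}\log^{1/3}p\rceil,$$
and use the third algorithm of Fact B. The three exponents $\ell$, $\log\gamma=O((B/\ell)\log\ell)$, and $(p/B)\log(p+2)$ are all $O(p^{1/3}\log^{2/3}p)$. □

### 3.3 Notes and References

For $p=0$, Theorem 1 is contained in Schulz's theorem [17], and the reduction from optimization to augmentation is due to Grötschel and Lovász [7] and to Schulz, Weismantel, and Ziegler [19]. Lemma 2 is not new. For general integer programs, evaluation and unit increment were treated by Orlin, Punnen, and Schulz [15], and separation and violation by Grötschel, Lovász, and Schrijver [8].

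The closest predecessor of Proposition 3 is the theorem of Schulz and Weismantel [18], which requires directed augmentation. Le Bodic, Pavelka, Pfetsch, and Pokutta [9] developed its geometric scaling method further. The phases in Lemma 7 are modeled on that method. Its piecewise linear penalty cannot be passed to a plain augmentation oracle, so we use the gradient of a concave quadratic function instead. Bounds for plain augmentation that are polynomial in the range of the variables can be found in [4, 14].

Several other ingredients are borrowed. The alternative between rounding with short lattice vectors and exploiting their absence goes back to Lenstra [11]. The pivot in Lemma 6 is a step of parametric optimization in the sense of Gass and Saaty [6]. The plan of modifying an objective and then restoring it while preserving optimality appears in the work of Ramaswamy and Chakravarti [16]; see [17, Lemma 8]. Measuring progress by a determinant under rank-one updates is familiar from rescaling algorithms such as [3].

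What is added here is the refinement step of Lemma 4, its reversal in Lemma 7, and the recursion in which failed reversals take the place of lattice reduction in high rank.

## 4 Further Consequences

Schulz and Weismantel [18] work with equality constraints that need not be known. In that setting, Assumption 2 can be dropped.

**Corollary 11.** *Let $X=\{x\in\mathbb Z^n:Ax=b,\ 0\le x\le u\}$, where $u$ and a point $x^0\in X$ are known, but $A$ and $b$ are not. With a plain augmentation oracle, OPT can be solved within the bound of Theorem 1(b), and in polynomial time under the hypothesis of Theorem 1(c). Here $L$ is the encoding length of $u$ and the objective.*

*Proof.* We maintain affinely independent points of $X$, beginning with $x^0$. We compute an integer basis of the vectors orthogonal to their differences, and call the oracle at $x^0$ with $\pm d$ for each basis vector $d$. Any point returned increases the affine dimension. If none is returned, we have equations of polynomial encoding length for the affine hull of $X$.

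This affine hull lies in $\{x:Ax=b\}$. Hence these equations and the bounds form an explicit system $\mathcal A$ with $X=P\cap\mathbb Z^n$. □

The bound in Theorem 1(b) is polynomial for $p=O(\log^3L/(\log\log L)^2)$. This gives an unconditional extension of the polynomial-time equivalence.

**Corollary 12.** *Consider a family of explicitly given bounded integer programs, each with a known feasible point and with arbitrary linear objectives. Suppose that instances of length $L$ have $O(\log^3L/(\log\log L)^2)$ variables that are not 0/1. If one of the eight problems is solvable in polynomial time on this family, then all of them are.*

## 5 The Remaining Seven Problems

The other problems in [17] cannot be added to Theorem 1(a). Five of them are too weak to solve the optimization problem:

- *verification*, which asks whether a given feasible point is optimal;
- *inverse optimization*, which asks for a nearest objective that makes a given feasible point optimal;
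- *primal separation*, which asks for a valid inequality that is tight at a given feasible point and cuts off another given point;
- *postoptimality* and *simultaneous postoptimality*, which ask how far specified objective coefficients can change, in both directions, while a given optimal point stays optimal.

The proof uses the standard device of cutting off corners of a cube; compare [2].

**Proposition 13.** *Under Assumptions 1 and 2, a deterministic algorithm that solves OPT with the constraint oracle and oracles for these five problems needs at least $2^{n-2}-1$ calls in the worst case. This holds even if $u_i=2$ for all $i$, $H=4n$, and the objective is $e_1$.*

*Proof.* We use the coordinates $y_1:=x_1-1$ and $y_i:=y_1+2(x_i-1)$ for $i\ge2$. Integer points $x$ correspond to integer points $y$ whose coordinates all have the same parity. In the cube $[-1,1]^n$, which lies within the bounds on $x$, these are the center $0$ and the vertices $v\in\{\pm1\}^n$. The known feasible point is the center.

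The inequality $vy\le n-1$ cuts off the vertex $v$ and no other vertex. Each point of the cube violates at most one of these inequalities.

An adversary answers as follows. For a constraint query outside the cube, it returns a violated inequality of the cube. For a query inside the cube that violates $vy\le n-1$, it returns this inequality and strikes out $\pm v$. All other constraint queries are confirmed.

If one of the five oracles is called at a vertex $v$, the adversary strikes out $\pm v$ and answers arbitrarily. At the center, it gives the answers that are correct for an interior point of $\operatorname{conv}X$. These do not depend on $X$, since only the zero objective makes such a point optimal. Finally, if the output of the algorithm is a vertex, the adversary strikes out that vertex and its negative.

After fewer than $2^{n-2}-1$ calls, the set $T$ of remaining vertices has more than $2^{n-1}$ elements. A hyperplane contains at most half of the vertices of the cube, and $T=-T$. So $0$ is interior to $\operatorname{conv}T$.

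Let $\mathcal A$ consist of the bounds, the inequalities of the cube, and the inequalities of the struck vertices. Then $X=T\cup\{0\}$, and all answers were legitimate. The optimal solutions lie in $T$, but the output does not. □

The last two problems cannot be solved with polynomially many optimization calls. *Maximum mean augmentation* asks, for $x\in X$, for an improving $y\in X$ that maximizes $c(x-y)/|\operatorname{supp}(x-y)|$. For general integer variables, we read *component negation* as asking, for an index $i$ and an optimal solution $x^*$, for a best solution with $x_i\ne x_i^*$.

**Proposition 14.** *Let $n=2h+1$ with $h\ge2$. A deterministic algorithm that solves either of these two problems with an optimization oracle needs at least $\binom{2h}{h}-2$ calls in the worst case. This holds even if $p=1$, the system $\mathcal A$ is explicit, and a feasible point is known.*

*Proof.* The variables are $w\in\{0,1\}^{2h}$ and $t\in\{0,\dots,2h\}$, with the constraint $t=\sum_iw_i$. Let $F_0$ consist of all $w$ with $h-1$ or $h+1$ ones, and let $v$ be an unknown vector with $h$ ones.

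For component negation, take $F=F_0\cup\{v\}$, minimize $t$, and negate $t$. The only correct answer is $(v,h)$.

For maximum mean augmentation, also add to $F$ a known vector $w^0\ne v$ with $h$ ones. Take $x=(w^0,h)$ and $c=(2w^0-\mathbf 1,0)$. For $y=(w,t)$, the gain $c(x-y)$ is the Hamming distance between $w$ and $w^0$. The ratio is therefore $1$ for $(v,h)$ and smaller for every other $y\ne x$.

In both cases, an adversary answers each optimization query with a best point corresponding to $F\setminus\{v\}$, a set that does not depend on $v$. On $X$, the queried objective is a linear function $dw$. The answer is wrong only if $v$ is strictly better than all its neighbors in the cube, which belong to $F_0$. This forces $v$ to be the incidence vector of $\{i:d_i<0\}$. So each call excludes at most one candidate for $v$, and at least two candidates remain after fewer than $\binom{2h}{h}-2$ calls. □

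Thus, for deterministic reductions with polynomially many oracle calls, exactly eight of the 15 problems remain equivalent to optimization in our model. Whether the lattice oracle can be removed from Theorem 1(c) remains open.
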